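# Plurality Voting under Dispersed Uncertainty: When Can Regret Minimizers Find an Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meir (2015) showed that a Plurality voter who minimizes worst-case regret around a poll votes for her favorite possible winner. He also showed that a population with several uncertainty levels may have no equilibrium. We ask how the *distribution* of these levels governs whether an equilibrium exists and whether it can be found.

For the $\ell_\infty$ distance, an equilibrium exists whenever the distribution has no atoms. For piecewise-uniform populations, with the number of candidates part of the input, the complexity of finding one has a sharp threshold. Let $\rho$ be the peak density of the voters' margins, where a voter's margin is the largest deficit that she believes a candidate can overcome. If $\rho\le1$, an exact equilibrium can be computed in polynomial time. For every fixed $\rho>1$ the problem is PPAD-complete, even if an inverse-polynomial fraction of the voters may err. Existence and hardness extend to the multiplicative distance, the latter when some votes are fixed.

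## 1 Introduction

A poll is published, the voters react, and their reaction becomes the next poll. Is there a poll that would come true, and could anybody find it?

Say that candidates $a,b,c$ stand at 44%, 38% and 18%. A supporter of $c$ who thinks that a deficit of 30 points can be overcome will stay with $c$. One who draws the line at 15 points will leave. Her departure widens the deficit and may drive away others. If she joins the leader, she also makes $b$ look weaker. How far these effects travel depends on how many voters draw their lines close together.

Meir, Lev and Rosenschein [12] modeled such voters without probabilities. Each voter regards as possible all score vectors within a personal distance of the poll. Meir [11] studied two behaviors in a nonatomic version of this model. Voters who avoid *locally dominated* candidates always reach an equilibrium. Voters who minimize *worst-case regret* (WCR) reach one if they share an uncertainty level and start truthfully. With two levels and some fixed votes, however, there may be no WCR equilibrium at all.

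Part of the motivation for these models is computational. The equilibria of Myerson and Weber [13] come from a fixed-point theorem, and it is unclear how voters would find them. Regret minimization makes the individual decision very easy. To our knowledge, it has not been asked whether it also makes the equilibrium easy.

### Research goals

In Meir's counterexample, large groups change their minds at exactly the same score. We want to know what happens when uncertainty is spread over a range, and how widely it must be spread for equilibria to be tractable. We measure this by the *peak density* $\rho$ of the voters' margins. For example, $\rho\le1$ means that at most 1% of the voters draw their line within any one percentage point. Margins that are uniform on $[0,1]$ have $\rho=1$.

### Our contribution

For $m$ candidates and the $\ell_\infty$ distance we prove the following. Preferences may be arbitrarily correlated with margins. The last two rows concern piecewise-uniform populations.

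| Margins | Self-fulfilling polls |
|---|---|
| no atoms | one exists |
| $\rho<1/m$ | it is unique, and repeated polling converges to it |
| $\rho\le1$ | one can be computed exactly in polynomial time |
| any fixed $\rho>1$ | finding one is PPAD-complete |

The first two rows are elementary. Our main result is the dichotomy in the last two.

Once the leader's score is given, a candidate's support depends only on her own score and on those of weaker candidates. All feedback from stronger to weaker candidates therefore passes through one number. When $\rho\le1$, we find this number by bisection. When $\rho>1$, a candidate can have three self-consistent levels of support. We show that such candidates can serve as memory, and that one feedback variable then suffices for PPAD-hardness.

## 2 The Formal Model

**Basic notations.** The set of candidates is $M$, with $|M|=m\ge2$. A *poll* is a vector $\mathbf s$ in the simplex $\Delta(M)$. The *gap* of $c$ is $g_{\mathbf s}(c)=\max_d s(d)-s(c)$. We write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

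**Uncertainty and regret.** We follow [11], and use the $\ell_\infty$ distance, as the counterexample there does. Appendix II treats the multiplicative distance.

A voter has distinct utilities for the candidates and an uncertainty level $r$. She considers possible every nonnegative score vector within distance $r$ of the poll, with any tie-breaking order. Her vote elects a candidate who is tied for first place, and otherwise has no effect. The regret of a vote in a state is the utility it loses relative to the best vote in that state. A WCR voter minimizes the maximal regret over the possible states.

Call $\xi=2r$ the voter's *margin*. Her *possible winners* are the candidates with $g_{\mathbf s}(c)\le\xi$.

**Lemma 1** (Meir [11, Lemma 7]). *If a voter has one possible winner, all her votes have zero regret. Otherwise her favorite possible winner is the unique minimizer of worst-case regret.*

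In particular, a voter with margin at least 1 is truthful.

**Populations.** A *population* is a probability distribution over pairs of a preference order and a margin. It is *atomless* if no single margin has positive mass. Its *peak density* is the least $\rho$ such that every interval of margins of length $\ell$ has mass at most $\rho\ell$.

For computation, a population is a finite list of *blocs*. A bloc consists of a preference order, an interval of margins, and a constant density on that interval. All numbers are rational and given in binary.

**Equilibria.** A voting profile is an *$\epsilon$-equilibrium* if all voters, except for a mass of at most $\epsilon$, minimize worst-case regret at the score vector of the profile. It is an *equilibrium* if $\epsilon=0$.

Let $F(\mathbf s)$ be the score vector obtained when everyone votes for her favorite possible winner at $\mathbf s$. A fixed point of $F$ is a *self-fulfilling poll*. By Lemma 1, it describes an equilibrium. Conversely, let $\mathbf s$ be the score vector of an $\epsilon$-equilibrium in which every voter has at least two possible winners. Then $\|F(\mathbf s)-\mathbf s\|_\infty\le\epsilon$.

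Our positive results produce exact fixed points. Our hardness result applies to the score vector of any $\epsilon$-equilibrium.

## 3 Existence of Equilibrium

**Theorem 2.** *Every atomless population has a self-fulfilling poll. If $\rho<1/m$, this poll is unique and the iterates of $F$ converge to it from any initial poll. Uniqueness can fail when $\rho=1/m$.*

*Proof.* A voter responds differently to $\mathbf s$ and $\mathbf s'$ only if her margin lies between $g_{\mathbf s}(c)$ and $g_{\mathbf s'}(c)$ for some $c$. Hence $F$ is continuous for atomless populations, and Brouwer's theorem applies.

Let $\delta=\mathbf s-\mathbf s'$ and $\lambda=\max\mathbf s-\max\mathbf s'$. The voters who respond differently have mass at most $\rho\sum_c|\lambda-\delta(c)|$. The sum is convex in $\lambda$, and $\lambda\in[\min\delta,\max\delta]$. Since $\sum_c\delta(c)=0$, the sum is at most $m\|\delta\|_1/2$ at both ends of this interval. Therefore
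$$\|F(\mathbf s)-F(\mathbf s')\|_1\le\rho m\,\|\mathbf s-\mathbf s'\|_1,\tag{1}$$
and $F$ is a contraction when $\rho<1/m$.

For the last claim, take a poll $\mathbf s$ with distinct positive scores and leader $a$. For each $c\ne a$, create a bloc of density $1/m$ that ranks $c$ first and $a$ second. Give these blocs short disjoint intervals centered at the gaps $g_{\mathbf s}(c)$. Give the remaining voters margins uniform on $[1,m+1]$, and choose their favorites so that $F(\mathbf s)=\mathbf s$.

Now move a small mass $t$ from each $c\neq a$ to $a$. Each nonzero gap grows by $mt$, so exactly a mass $t$ deserts each $c$ for $a$. The new poll is again a fixed point. ∎

We will use a standard rounding property of piecewise-linear maps (cf. [6]). It is proved in Appendix I.

**Lemma 3.** *There is a polynomial $p$ with the following property. Given a bloc population of encoding length $I$ and a rational poll with $\|F(\mathbf s)-\mathbf s\|_\infty<2^{-p(I)}$, an exact fixed point can be computed in polynomial time. Moreover, finding an exact fixed point is in PPAD.*

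## 4 Dispersed Uncertainty

If the blocs in the last example have density 1, then $F$ multiplies the perturbation by $m$. So the range $\rho\le1$ includes maps that are far from contractions.

**Theorem 4.** *For bloc populations with $\rho\le1$, a self-fulfilling poll can be computed in polynomial time.*

*Proof.* For $g\in\mathbb R^M$ and $x\in\mathbb R$, let $V_c(x;g)$ be the mass of voters with margin $\xi\ge x$ who prefer $c$ to every $d\ne c$ with $g(d)\le\xi$. Thus $F(\mathbf s)(c)=V_c(g_{\mathbf s}(c);g_{\mathbf s})$. The function $V_c$ is 1-Lipschitz in $x$ and in each $g(d)$. It depends on $g(d)$ only through $\max\{g(d),x\}$.

Fix a small rational $\eta>0$. For a guess $L\in[0,1]$ of the leader's score, consider the system
$$V_c(g(c);g)+(1+\eta)g(c)=L\qquad(c\in M).\tag{2}$$
The function $\varphi_c(x)=V_c(x;g)+(1+\eta)x-L$ is piecewise linear with slope at least $\eta$. It therefore has a unique root.

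*Solving (2).* Begin with all candidates unassigned, treating an unassigned gap as $-\infty$. In each round, compute the root of $\varphi_c$ for every unassigned $c$. Choose a candidate $c$ with the largest root, and assign this root to $g(c)$.

For each remaining $d$, the assignment leaves $\varphi_d$ unchanged on $[g(c),\infty)$, and $\varphi_d(g(c))\ge0$. All later gaps are thus at most $g(c)$, and they do not disturb the equation of $c$. After $m$ rounds, (2) holds. The assigned values solve a nonsingular triangular linear system with coefficients of polynomial length, so they too have polynomial length.

*Dependence on $L$.* Let $g,g'$ solve (2) for $L,L'$. Order the candidates by decreasing $\max\{g(c),g'(c)\}$. Consider a candidate $c$, and assume by symmetry that $x=g(c)\ge g'(c)$. The slope bound gives
$$\eta\,|g(c)-g'(c)|\le V_c(x;g')+(1+\eta)x-L'=V_c(x;g')-V_c(x;g)+L-L'.$$
Candidates after $c$ have both gaps at most $x$. Hence the right side is at most
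$$|L-L'|+\sum_{d\text{ before }c}|g(d)-g'(d)|.$$
By induction, $\|g-g'\|_1\le(1+1/\eta)^m|L-L'|$.

*Finding $L$.* Let $h(L)=\min_cg(c)$. Since $0\le V_c\le1$, we have $|g(c)|\le1$ and $h(0)\le0\le h(1)$. Bisection finds $L$ with $|h(L)|\le\eta$ in $O(m\log(1/\eta))$ steps.

Put $\bar g=g-h(L)$ and $s(c)=V_c(\bar g(c);\bar g)$. As $\min\bar g=0$, every voter is counted once, and $\mathbf s$ is a poll. By (2),
$$|s(c)-(L-\bar g(c))|\le(m+2)\eta .$$
It follows that $\|g_{\mathbf s}-\bar g\|_\infty\le2(m+2)\eta$, and so $\|F(\mathbf s)-\mathbf s\|_\infty\le2m(m+2)\eta$. An $\eta$ of polynomial length makes this small enough for Lemma 3. ∎

## 5 Concentrated Uncertainty

**Theorem 5.** *For every $\rho_0>1$ there is a constant $\kappa$ such that the following holds for bloc populations with peak density at most $\rho_0$. Finding the score vector of an $m^{-\kappa}$-equilibrium is PPAD-hard, and finding a self-fulfilling poll is PPAD-complete.*

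We reduce from the PPAD-complete problem END-OF-LINE [4, 14]. Its input is a pair of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(\mathbf 0)=\mathbf 0\ne S(\mathbf 0)$. A solution is a string $u$ with $P(S(u))\ne u$, or a string $v\ne\mathbf 0$ with $S(P(v))\ne v$.

The basic device is a candidate whose supporters have density above 1 on some interval. We call such a candidate a *cell*. She may keep none of these supporters, all of them, or an intermediate fraction. We write these states as $0$, $1$ and $*$. As her outside support grows, the states $0$ and $*$ merge and disappear. As it shrinks, $*$ and $1$ do. We first encode END-OF-LINE by such mergers, and then build the election.

### 5.1 Fold sequences

There is one cell $B$, called the *bus*, and several *data cells*. A *state* assigns a symbol in $\{0,*,1\}$ to each cell. A *line in direction $i$* is a set of three states that differ only at cell $i$.

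A *step* $k$ specifies a cell $i_k$, a *side* $e_k\in\{0,1\}$, and some *selected* lines in direction $i_k$:

- If $i_k=B$, a circuit applied to the data cells decides which lines are selected.
- If $i_k$ is a data cell, the selected lines are exactly those on which the bus is not 0.

The *pair* of a selected line consists of its two states with symbols $*$ and $e_k$ at $i_k$.

A *fold sequence* consists of steps $1,\dots,K$ and sets of states $A_0=\{\mathbf 0\},A_1,\dots,A_K=\emptyset$, given by circuits. We require that each of $A_{k-1}$ and $A_k$ contains either both states or neither state of every pair of step $k$.

A *defect* at step $k$ is a state of $A_{k-1}\triangle A_k$ that lies in no pair of step $k$. A defect must exist, since a step without defects preserves the parity of $|A_k|$.

**Lemma 6.** *From an instance of END-OF-LINE one can construct, in polynomial time, a fold sequence in which every defect yields a solution.*

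*Proof.* Ignore the bus at first. A data state is $(u,v,z)$, with two registers of $n$ cells and one further cell. An *operation* with direction $i$ and side $e$ changes a set on some of the lines in direction $i$. On each changed line, it either adds the two states $*$ and $e$, both previously absent, or removes them, both previously present. The reverse of an operation is an operation.

Let $R=\{(v,v,*):v\in\{0,1\}^n\setminus\{\mathbf 0\}\}$. Starting from $\{(\mathbf 0,\mathbf 0,0)\}$, one operation on the last cell gives
$$\{(u,u,0):u\in\{0,1\}^n\}\cup R.$$
In the states with $z=0$, we now overwrite the second register by $S(u)$, one bit at a time. The first register identifies the state, so every line involved has only one member. To turn a 0 into 1, add $\{*,1\}$ and then remove $\{0,*\}$. To turn a 1 into 0, add $\{0,*\}$ and then remove $\{*,1\}$. After $4n$ operations we reach
$$X^+=\{(u,S(u),0):u\in\{0,1\}^n\}\cup R.$$

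Starting instead from $\emptyset$, add the same initial pairs and overwrite the first register by $P(v)$. This gives
$$X^-=\{(P(v),v,0):v\in\{0,1\}^n\setminus\{\mathbf 0\}\}\cup R.$$
Run the first sequence, jump from $X^+$ to $X^-$, and run the second sequence backwards. Every set along the way has a membership circuit of polynomial size.

Now add the bus, representing $X$ by $X\times\{0\}$. Consider an operation $X\to X'$ with direction $i$ and side $e$. Let $U$ be the union of the lines that it changes. Membership in $U$ is decided by six membership tests for $X$ and $X'$. We simulate the operation by five steps, in which every bus step selects the lines over $U$.

1. A bus step of side 1 adds $(X\cap U)\times\{*,1\}$.
2. A bus step of side 0 removes $(X\cap U)\times\{0,*\}$.
3. A step with cell $i$ and side $e$ replaces $(X\cap U)\times\{1\}$ by $(X'\cap U)\times\{1\}$.
4. A bus step of side 0 adds $(X'\cap U)\times\{0,*\}$.
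5. A bus step of side 1 removes $(X'\cap U)\times\{*,1\}$.

In step 3, the selected lines outside $U\times\{1\}$ are empty before and after, and each line inside it gains or loses its pair. Thus all five steps meet the requirement on pairs, and none has a defect.

The jump is a bus step with no selected lines. Its defects have data state $(u,v,0)\in X^+\triangle X^-$.

- If this state is in $X^-$, then $v\ne\mathbf 0$ and $S(P(v))\ne v$.
- If it is in $X^+$, then $v=S(u)$ and $P(v)\ne u$. Indeed, $P(v)=u$ would force $v=\mathbf 0$, hence $u=\mathbf 0$ and $S(\mathbf 0)=\mathbf 0$. ∎

### 5.2 Windows, wires and gates

Fix an integer $q\ge1$ with $1+1/q\le\rho_0$. We build a population of total mass $N$. At the end we divide all masses and margins by $N$, which leaves the densities unchanged.

There are two major candidates $w,w'$, and all others are *minor*. Each candidate $c$ has a *base* $\bar s(c)$ of truthful supporters, with margins uniform on $[N,2N]$. Every other voter is described by her *cutoff* $\theta=L-\xi$, where $L$ is a constant fixed below.

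A *window* is an interval $[p,p+\ell]$ of cutoffs, over which a mass $\mu$ of voters is spread uniformly. These voters rank one minor candidate first, the *owner* of the window. A *wire* of weight $\omega$ from the window to a candidate $d$ is a uniformly spread part of these voters, of mass $\omega$, who rank $d$ second and $w'$ third. The other voters of the window rank $w'$ second. All rankings are completed arbitrarily.

Windows do not overlap, and the lowest starts at 2. The only wire into $w$ has weight 1, and comes from a window called the *output*.

After laying out the minor candidates, choose an integer $\Lambda$ that exceeds every minor base, every cutoff, and one plus the total mass of the windows. Set
$$L=8\Lambda,\qquad \bar s(w)=L-\tfrac12,\qquad \bar s(w')=4\Lambda .$$

From now on, $\mathbf s$ is the score vector of a profile in which a mass of at most $1/5$ fails to minimize regret. Put $\lambda=s(w)-L$, and call $z(c)=s(c)-\lambda$ the *level* of $c$. The *value* of a window with owner $c$ is
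$$x=\operatorname{clip}\big((z(c)-p)/\ell\big).$$

**Lemma 7.** *The level of a minor candidate $c$ is the sum of:*

- *her base;*
- *$\mu x$ for each window that she owns, of mass $\mu$ and value $x$;*
- *an amount in $[0,\omega(1-x)]$ for each incoming wire, of weight $\omega$ and source value $x$, which equals $\omega(1-x)$ if $z(c)$ is at or above the top of the source window;*
- *an error $\nu(c)\in[-1,1]$.*

*If the output has value 0 then $\nu(c)<0$. If it has value 1 then $\nu(c)>0$.*

*Proof.* Every score $s(d)$ lies in $[\bar s(d)-1,\bar s(d)+\Lambda]$. So $w$ leads, and $d$ is a possible winner for a voter with cutoff $\theta$ exactly when $z(d)\ge\theta$. Also $z(w')\ge3\Lambda-1$, so $w$ and $w'$ are possible winners for everyone. Hence $\|F(\mathbf s)-\mathbf s\|_\infty\le1/5$.

The first three items describe $F(\mathbf s)(c)$, so $\nu(c)=s(c)-F(\mathbf s)(c)-\lambda$. If the output has value $x$, then $F(\mathbf s)(w)=L+\frac12-x$. Thus $\lambda$ is within $1/5$ of $\frac12-x$, and $\nu(c)$ is within $2/5$ of $x-\frac12$. ∎

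**Gates.** A *gate* with bias $\beta$ is a candidate who owns one window $[p,p+\ell]$ of mass $\ell-1$, and has base $p+\beta$. We take $\ell-1$ to be the total weight of her outgoing wires. Her incoming wires come from lower windows, with weights $\omega_j$ and source values $x_j$. We leave an empty stretch of length $|\beta|+1$ below her window, so her level is always above her sources.

By Lemma 7, $z-p=J+(\ell-1)x$, where
$$J=\beta+\sum_j\omega_j(1-x_j)+\nu .$$
If $x=0$ then $J\le0$. If $x=1$ then $J\ge1$. Otherwise $\ell x=J+(\ell-1)x$. In all cases $x=\operatorname{clip}(J)$. We use two kinds of gates.

- *Logic.* With one or two inputs of weight 3 and a suitable bias, we get $\operatorname{clip}(2-3\sum_jx_j+\nu)$. This is 1 if all inputs are 0, and is 0 if some input is 1. From these NOT and NOR gates we build circuits that are exact on Boolean inputs. An AND with an input 0 has value 0, and an OR with an input 1 has value 1, even if the other input is fractional.
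- *Tests.* Let $u=\omega x$, where $x$ is the value of a window. A wire of weight $\omega$ and the bias $\alpha+2-\omega$ give $\operatorname{clip}(\alpha+2-u+\nu)$. Denote its negation by $[u>\alpha]$. This equals 0 when $u\le\alpha$, and 1 when $u\ge\alpha+3$.

### 5.3 The election

Take the fold sequence of Lemma 6. One candidate will choose a position in the sequence, and the cells will hold a state. The output will report whether this state belongs to the current set.

**The clock.** Let $T=3(7K+1)$. The *clock* owns the lowest window $[p,p+\ell]$, whose mass and length both equal $(7K+1)T$. Her base is $p$, and she has no incoming wires. Thus $z-p=\ell x+\nu$, so $\nu<0$ forces $x=0$ and $\nu>0$ forces $x=1$. Writing $t=Tx$, Lemma 7 gives
$$\text{output}=0\ \Rightarrow\ t=0,\qquad\text{output}=1\ \Rightarrow\ t=T.\tag{3}$$
The *ticks* are the tests $\tau_j=[t>3j]$, for $j=0,\dots,7K$.

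**Cells and readers.** Each cell $c$ owns a *main window* $[p_c,p_c+qH_c]$, of mass $(q+1)H_c$ and value $x_c$. For data cells $H_c=120$. We choose $H_B\ge120$ below. The bus also owns a lower window of length and mass 3, the *probe*, which feeds a single NOT gate.

Put $a_c=H_c/6\ge20$ and $u_c=a_cx_c$. For $h=1,2,3$, *reader $h$* applies the two tests
$$[u_c>3h-3]\qquad\text{and}\qquad[u_c>a_c-3h]$$
to each cell. It interprets $(0,0),(1,0),(1,1)$ as $0,*,1$. The six wires have total weight $H_c$, so they fit in the main window. The intervals on which the six tests may be fractional are disjoint, and we obtain:

- **(R1)** If $u_c=0$, $u_c\in[9,a_c-9]$ or $u_c=a_c$, then all readers return $0$, $*$ or $1$, respectively. We then call $c$ *clean*.
- **(R2)** If $u_c\le a_c-9$, at least two readers return symbols in $\{0,*\}$. If $u_c\ge9$, at least two return symbols in $\{*,1\}$.

**Control signals.** For a data step, let $\mathrm{sel}_k$ be the value of the probe, passed through two NOT gates. For a bus step, let $\mathrm{sel}_k$ be the selection circuit applied to the data symbols of reader 1. Gates compute the *drives* $D_0=\neg\tau_0$ and $D_k$, and the *pulses* $\Pi_k$:
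$$D_k=\tau_{7k-6}\wedge\neg\tau_{7k},\qquad \Pi_k=\tau_{7k-5}\wedge\neg\tau_{7k-1}\wedge\mathrm{sel}_k\qquad(1\le k\le K).$$
Define the *shortfall* of cell $c$ as
$$y_c=\frac{H_c}2+H_cD_0+\sum_{k:\,i_k=c}(2e_k-1)\left(\Big(\frac{H_c}2-60\Big)D_k+120\,\Pi_k\right).\tag{4}$$

A term with coefficient $\omega>0$ is realized by a wire of weight $\omega$ from the gate computing its signal to $c$. A term with coefficient $-\omega<0$ is realized by a wire of weight $\omega$ from the negation of its signal. In that case, the symbol in (4) stands for one minus the value of the negating gate. This changes nothing for a Boolean signal. Of a fractional signal we use only that it lies in $[0,1]$.

Let $\bar s(c)$ be $p_c-H_c/2$ minus the sum of the positive coefficients of the signals in (4). If all wires deliver in full, the base and the wires then add up to $p_c-y_c$.

**The output.** The *phase* of reader $h$ is the number of $k\in\{1,\dots,K\}$ with $\tau_{7k-5+h}=1$. We call it *definite* if all these ticks are Boolean. The test "phase $=k$" is $\tau_{7k-5+h}\wedge\neg\tau_{7k+2+h}$, with the first conjunct omitted for $k=0$. Let
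$$o_h=\bigvee_{k=0}^{K-1}\big(\text{reader $h$ has phase $k$}\ \wedge\ \text{its state is in }A_k\big).$$
Membership in $A_0=\{\mathbf 0\}$ is computed from the first test of each cell only. The output is
$$(o_1\wedge o_2)\vee(o_1\wedge o_3)\vee(o_2\wedge o_3).$$
If two of the $o_h$ have the same Boolean value, the output has that value.

**Layout.** From low to high, and with gates in topological order, we place:

1. the clock, the ticks, and the drives with their negations;
2. the probe;
3. the gates for the pulses of data steps;
4. the main windows of the data cells;
5. their readers, the selection circuits, and the gates for the pulses of bus steps;
6. the main window of the bus;
7. its readers and the output circuit.

Besides the stretches required by the gates, we leave three kinds of empty space.

- Below the window of a data cell $c$ we leave length $p_c-\bar s(c)+1$. Her level is thus always above her sources.
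- Below the probe we leave length $p_B-\bar s(B)+1$. The bus is thus always above group 1.
- Below the main window of the bus we leave length $120K+1$.

Let $Z$ be the distance from the bottom of the probe to $p_B$. No length in this range depends on $H_B$, so we may set $H_B=2Z+120$.

The bus can therefore lie below all the data cells and be read by their controls. It can also rise above them and be controlled by them.

All bases are nonnegative because of the empty stretches. Every window has density at most $1+1/q$. The truthful voters have density at most 1, on a separate range of margins. For fixed $q$, all lengths and masses are bounded by a polynomial in $m$. We may therefore take $\Lambda$, and hence $N$, to be polynomial in $m$.

### 5.4 Equilibria reveal defects

**Lemma 8.** *For every cell $c$:*

*(a) If $0<x_c<1$ then $|H_cx_c-y_c|\le4$. In particular, $c$ is clean whenever $60\le y_c\le H_c-60$.*

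*(b) If $y_c\ge H_c+60$ then $x_c=0$. If $y_c=-60$ then $x_c=1$.*

*(c) If $y_B=H_B/2$, then the probe has value 0 when $x_B=0$, and value 1 otherwise.*

*Proof.* The probe adds at most 3 to the level of the bus. By Lemma 7, for some $\nu'$ with $|\nu'|\le4$,
$$z(c)-p_c\le-y_c+(q+1)H_cx_c+\nu'.\tag{5}$$
Equality holds if $c$ is above all her sources, and in particular if $x_c>0$.

If $0<x_c<1$, the left side of (5) is $qH_cx_c$. This gives (a), since $56/6>9$.

If $x_c=1$, the left side is at least $qH_c$, so $y_c\le H_c+4$. Together with (a), this gives the first part of (b).

Let $y_c=-60$. A data cell is always above her sources. For the bus, only the pulse wires can fail to deliver, and their total weight is at most $120K$. Hence $z(B)\ge p_B+60-120K-1$, which is above all her sources as well. In both cases (5) is an equality, and it rules out $x_c=0$. Part (a) rules out $0<x_c<1$.

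For (c), if $x_B>0$ then the bus is above the probe. If $x_B=0$, then (5) gives $z(B)\le p_B-H_B/2+4<p_B-Z$, which is below the probe. ∎

*Proof of Theorem 5.* We first show that the output is not Boolean.

If it is 0, then by (3) all ticks are 0, and $y_c=3H_c/2\ge H_c+60$ for every cell. All readers then see the state $\mathbf 0$ in phase 0, so the output is 1. If it is 1, then all ticks are 1 and all phases are $K$, so the output is 0. Both cases are contradictory. Therefore:

> **(†)** No two of $o_1,o_2,o_3$ have the same Boolean value.

Choose $j\in\{0,\dots,7K\}$ with $3j\le t\le3j+3$. All ticks before $\tau_j$ are 1, and all ticks after it are 0.

Suppose $j=0$. Then every phase is 0, and $y_c\ge H_c/2\ge60$ for every cell. By Lemma 8(a), each $u_c$ is either 0 or at least 9. So the first tests of the three readers are Boolean and agree. This contradicts (†).

Hence $7k-6\le j\le7k$ for some step $k$. Write $i=i_k$ and $e=e_k$. All drives and pulses other than $D_k$ and $\Pi_k$ vanish. So every cell $c\ne i$ has $y_c=H_c/2$ and is clean. The symbols of these cells determine a line in direction $i$. The signal $\mathrm{sel}_k$ is Boolean, and tells whether this line is selected. This follows from (R1) for a bus step, and from Lemma 8(c) for a data step.

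Call $j$ *central* if $7k-4\le j\le7k-2$. If $j$ is central, at least two readers have definite phases, each equal to $k-1$ or $k$. Otherwise all three have the same definite phase, again $k-1$ or $k$.

*Case I: the line is not selected, or $j\in\{7k-6,7k\}$.* Here $\Pi_k=0$, so $60\le y_i\le H_i-60$ and $i$ is clean. All readers see the same state $\sigma$. By (†), $j$ must be central, and so the line is not selected. Again by (†), the two readers with definite phases give different answers. Thus $\sigma\in A_{k-1}\triangle A_k$, and $\sigma$ is a defect.

*Case II: the line is selected and $j\in\{7k-5,7k-1\}$.* Here $D_k=1$, so $|y_i-eH_i|\le60$. All readers have the same phase. If $x_i=1-e$, they also see the same state, contradicting (†).

Otherwise Lemma 8(a) gives $|u_i-ea_i|\le64/6<11\le a_i-9$. By (R2), two readers see states in the pair of the line. Neither $A_{k-1}$ nor $A_k$ separates this pair, so these readers give the same answer. This again contradicts (†), so Case II cannot occur.

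*Case III: the line is selected and $j$ is central.* Here $D_k=\Pi_k=1$. So $y_i=-60$ if $e=0$, and $y_i=H_i+60$ if $e=1$. By Lemma 8(b), $x_i=1-e$. All readers see the state $\sigma$ of the line that lies outside its pair. By (†), the two readers with definite phases give different answers. Thus $\sigma\in A_{k-1}\triangle A_k$, and $\sigma$ is a defect.

The state $\sigma$ can be read off $\mathbf s$ in polynomial time. By Lemma 6, it yields a solution of END-OF-LINE.

After normalization, the argument applies to every $1/(5N)$-equilibrium. Since $N$ is polynomial in $m$, we have $1/(5N)\ge m^{-\kappa}$ for a suitable constant $\kappa$. Membership in PPAD is part of Lemma 3. ∎

## 6 Discussion and Related Work

The WCR model, Lemma 1 and the example with no equilibrium are due to Meir [11]. Later work on distance-based uncertainty has extended the convergence results for dominance, to graded beliefs [10] and to multiple issues [8].

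Under local dominance, merely finding an equilibrium is easy. Fix two candidates, and let everyone vote for the one she prefers. A voter with $r>0$ and at least two possible winners then supports a possible winner who is not her worst one. By [11, Lemma 3] she has no move. Theorem 5 thus separates the two behaviors computationally, on populations where both have equilibria.

The closest earlier model with a distribution of uncertainty is that of Reyhani, Wilson and Khazaei [15]. Their voters also choose a favorite possible winner, according to a personal "inertia". They study repeated polls for particular distributions and by simulation. The use of Brouwer's theorem for self-fulfilling election forecasts goes back to Simon [16], and our existence proof is an instance of it. The role of density 1 for a single cascade is familiar from Granovetter's threshold model [7].

Elkind et al. [5] prove NP-hardness for the existence of equilibria with truth-biased voters. In our setting existence is guaranteed, and the difficulty lies in the search. Kloeckner [9] and Weigel et al. [17] exhibit cycles of particular polling dynamics. Theorem 5 concerns all dynamics at once. Unless PPAD $\subseteq$ FP, no deterministic, efficiently computable process always brings WCR voters to an $m^{-\kappa}$-equilibrium in polynomially many rounds.

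Anagnostides et al. [1] found a transition to PPAD-hardness for performative prediction. Their reduction can use a general affine response map, and hardness begins just past the contraction threshold. Here the response is dictated by regret minimization, and tractability extends to $m$ times that threshold.

Brouwer fixed points are already hard to find in two dimensions [3]. Our reduction has only the leader's score as global feedback, and makes up for this with the multiple states of the cells. It borrows two ideas. Reading an analog value at several offsets comes from Daskalakis, Goldberg and Papadimitriou [4]. Computing and then erasing a register follows Bennett [2].

### Conclusion and Future Directions

Under the $\ell_\infty$ distance, WCR equilibria can fail to exist only when a positive mass of voters share an uncertainty level. For bloc populations, the density of the uniform distribution on $[0,1]$ is exactly the largest one that guarantees tractability, unless PPAD $\subseteq$ FP.

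**What is hard.** Our hard elections have many candidates and an obvious winner. The difficulty is in finding consistent vote shares. They also contain truthful voters, and some are necessary: if all margins are below 1, any unanimous vote is an equilibrium.

**Restricted populations.** The reduction correlates preferences with margins. We do not know the complexity when the two are independent, or when preferences are single-peaked.

**Coarser accuracy.** Theorem 5 concerns inverse-polynomial $\epsilon$. We leave open whether there is a polynomial-time algorithm for each fixed $\epsilon$ and $\rho$.

## Appendix I: Rounding

*Proof of Lemma 3.* A bloc with order $\succ$, interval $[\alpha,\alpha']$ and density $\gamma$ contributes to $F(\mathbf s)(c)$ the mass
$$\gamma\cdot\max\Big\{0,\ \min\big\{\alpha',\min_{d\succ c}g_{\mathbf s}(d)\big\}-\max\{\alpha,g_{\mathbf s}(c)\}\Big\},$$
where an empty minimum is $+\infty$.

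Consider the inequalities $s(c)-s(d)\le b$ and $s(c)-s(d)\ge b$, where $b$ is 0 or an endpoint of a bloc. Those satisfied by the given poll define a polytope in $\Delta(M)$. On this polytope, the leader and every minimum and maximum above can be chosen in a fixed way. So $F$ is affine there.

Minimizing $\|F(\mathbf s')-\mathbf s'\|_\infty$ over the polytope is a linear program, whose size is bounded by a polynomial in $I$ alone. Its optimum is therefore either 0 or at least $2^{-p(I)}$, for a suitable polynomial $p$. The given poll shows that the optimum is 0. Solving the program gives a fixed point.

For membership we use the following fact [6, 14]. For a polynomial-time computable self-map of the simplex whose Lipschitz constant has polynomial length, finding a point that moves by less than a given binary-encoded $\epsilon$ is in PPAD. By (1), this applies to $F$. ∎

## Appendix II: The Multiplicative Distance

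Under this distance, $c$ is a possible winner exactly when $s(c)\ge(1+r)^{-2}\max_ds(d)$, and Lemma 1 still holds [11]. A candidate with no votes is never a possible winner, so unanimity is trivially an equilibrium. We therefore allow fixed base votes, as in the counterexample of [11]. In a bloc, it is now $(1+r)^{-2}$ that is uniform on an interval.

**Proposition 9.** *Under the multiplicative distance with fixed base votes, an equilibrium exists whenever the uncertainty levels of the strategic voters have no atoms. For bloc populations and some constant $\kappa$, finding the score vector of an $m^{-\kappa}$-equilibrium is PPAD-hard.*

*Proof.* The ratios $s(c)/\max_ds(d)$ are continuous on $\Delta(M)$, so existence follows as in Theorem 2.

For hardness, use the election of Section 5 with $q=1$, and make the bases fixed votes. Give a voter with cutoff $\theta$ the uncertainty level defined by $(1+r)^{-2}=\theta/L$. Allow a mass of $\epsilon_0=1/(5(L+1))$ to err, and redefine the level as
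$$z(c)=\frac{s(c)L}{s(w)}=s(c)-\lambda\,\frac{s(c)}{s(w)}.$$

As before, $w$ leads, and $c$ is a possible winner exactly when $z(c)\ge\theta$. Also $z(w')\ge\frac89(4\Lambda-1)>\Lambda$. The decomposition in Lemma 7 therefore holds, with
$$\nu(c)=s(c)-F(\mathbf s)(c)-\lambda\,\frac{s(c)}{s(w)}\in[-1,1].$$

The sign of $\nu$ is used only for the clock, whose score is at least 1. If the output is Boolean, then $|\lambda|\ge3/10$ and $s(w)\le L+1$. The last term of $\nu$ then exceeds $\epsilon_0$ in absolute value, so the sign is as in Lemma 7. The rest of the proof is unchanged. ∎
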